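# Artificial Regressors Restore Asymptotic Normality of M-Estimated Slopes under a Convex Lipschitz Discrepancy Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** The normal theory of convex M-estimation requires the expected discrepancy to be nearly quadratic at its minimum. Otherwise the estimate can have a non-normal limit and an unknown rate, or be inconsistent. We show that, for slopes, this requirement disappears when $s$ columns of Gaussian noise are added to the design and fitted. The setting is a multivariate linear model of fixed dimension with an intercept and iid errors, and a convex Lipschitz discrepancy whose score has a nonsingular covariance matrix. Suppose the standardized regressors are bounded by $a_n$ and $a_n^2\log n\ll s\ll(n/\log^3n)^{1/5}$. Then the slope estimate is asymptotically normal, and its covariance matrix, which may be degenerate, is read off from the artificial coefficients. No density, curvature, uniqueness or moment condition is used. For regression quantiles the result is uniform over all error distributions. When the classical conditions hold, nothing is lost to first order. For bounded regressors the threshold $\log n$ is sharp.

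*Key words and phrases:* Artificial regressors, convex order, M-estimation, multivariate linear model, nonstandard asymptotics, regression quantiles, uniform inference.

## 1. Introduction

Let $p$-variate responses follow the model
$$Y_i=\mu_0+\Theta_0x_i+E_i,\qquad i=1,\dots,n, \tag{1.1}$$
where the $x_i$ are fixed $m$-vectors, $\Theta_0$ is a $p\times m$ matrix of slopes, and the $E_i$ are iid with distribution $F$. An M-estimate in the sense of Huber (1973) minimizes $\sum\rho(Y_i-\mu-\Theta x_i)$.

Bai, Rao and Wu (1992), hereafter BRW, proved asymptotic normality for a general convex $\rho$ of $p$ variables and proposed their assumptions as minimal. The decisive assumption gives the expected discrepancy $M(c)=E[\rho(E_1-c)-\rho(E_1)]$ the expansion
$$M(c)=\tfrac12c'Ac+o(|c|^2),\qquad A>0. \tag{1.2}$$
For least absolute deviations, (1.2) says that $F$ has a positive finite derivative at its median. The same expansion underlies the normal limits of Haberman (1989), Niemiro (1992), Hjort and Pollard (1993) and Brunel (2025).

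Work on the failure of (1.2) has concentrated on describing what goes wrong. See Smirnov (1949) for sample quantiles, Knight (1998) and El Bantli (2004) for regression, and Ferger (2025) for a classification when the parameter is scalar. Both the rate and the limit law then depend on the local shape of $F$.

In their Section 4.2, BRW enlarge the design by artificial regressors in order to cancel an unknown constant from a test statistic. They do this for $p=1$ and under all their assumptions. We show that a version of this device removes the need for their smoothness and curvature assumptions.

Generate $z_1,\dots,z_n$ iid $N(0,I_s)$, independently of the data. Let $(\hat\mu,\hat\Theta,\hat\Gamma)$ be any measurable minimizer of
$$\sum_{i=1}^n\rho(Y_i-\mu-\Theta x_i-\Gamma z_i), \tag{1.3}$$
and put
$$\hat V=\frac ns\,\hat\Gamma\hat\Gamma',\qquad \hat v=(\operatorname{tr}\hat V)^{1/2}. \tag{1.4}$$
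Suppose $\rho$ is Lipschitz, its score is nondegenerate, and $s$ lies in the range given in the abstract. We prove that the columns of $\sqrt n(\hat\Theta-\Theta_0)$, for standardized regressors, behave like independent $N(0,\hat V)$ vectors up to an error $o_P(\hat v)$. The scale $\hat v$ may tend to zero, tend to infinity or oscillate, and the statistician need not know which.

Section 2 gives the assumptions and theorems, and Section 3 the proofs. Section 4 treats tests, and Sections 5 and 6 contain examples.

We use the following notation.

- $|\cdot|$ is the Euclidean norm of a vector.
- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_{op}$ is the operator norm.
- $\mathcal N$ is a matrix of iid standard normal variables, independent of everything else.

## 2. Statements of Main Theorems and Assumptions

The estimates are equivariant under affine changes of the regressors, so we take
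$$\sum x_i=0,\qquad n^{-1}\sum x_ix_i'=I_m,\qquad a_n=\max_i|x_i|.$$
Thus $a_n\ge1$, and $a_n^2/n$ is the largest leverage of the centred design.

**(A$_1$)** $\rho$ is convex and $L$-Lipschitz on $R^p$, and $\rho(y)\to\infty$ as $|y|\to\infty$.

Under (A$_1$), a minimizer of (1.3) exists. For every $F$, the function $M$ is finite and convex, and it tends to infinity because $\rho$ grows at least linearly.

**(A$_2$)** There are iid pairs $(E_i,U_i)$ with $U_i\in\partial\rho(E_i)$, $EU_i=0$ and $B=EU_iU_i'\ge bI_p$, where $b>0$.

The condition $EU_i=0$ only fixes the intercept. Once a minimizer of $M$ is moved into $\mu_0$, a subgradient with mean zero exists (Bertsekas (1973)). It may be randomized at points where $\rho$ is not differentiable. The real content of (A$_2$) is therefore the nonsingularity of $B$, which is condition (M$_5$) of BRW. It is automatic for regression quantiles (Section 5.1).

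**(A$_3$)** The number $s=s_n$ of artificial regressors satisfies
$$\epsilon_n=a_n\Big(\frac{\log n}{s}\Big)^{1/2}+\Big(\frac{s^5\log^3n}{n}\Big)^{1/8}\to0 .$$

For bounded regressors, any $s\le n^{1/6}$ with $s/\log n\to\infty$ will do.

The numbers $p,m,L,b$ are fixed. Unless stated otherwise, $\rho$ and $F$ may change with $n$. The conclusions are then uniform over all pairs $(\rho,F)$ satisfying (A$_1$) and (A$_2$).

Compared with BRW, we drop three conditions: that $F$ gives no mass to the kinks of $\rho$ (M$_2$), that the mean score is differentiable with a positive definite derivative (M$_3$), and that the score is continuous in mean square (M$_4$). In exchange, $\rho$ is Lipschitz, the model has the form (1.1), and (A$_3$) is stronger than their leverage condition (M$_6$).

Three other lines of work are related.

- When many real regressors are random, they add Gaussian noise to the residuals (El Karoui et al. (2013), Donoho and Montanari (2016)). Lei, Bickel and El Karoui (2018) prove normality for certain fixed designs of proportional dimension, with smooth strongly convex $\rho$ and smooth errors. We exploit the same noise deliberately.
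- Jittering (Machado and Santos Silva (2005)) and convolution smoothing (Fernandes, Guerre and Horta (2021)) regularize quantile regression at a scale chosen by the user. Here the fit chooses the scale.
- Permutation tests such as that of Lei and Bickel (2021) are exact for exchangeable errors, but they do not give a limit law for an M-estimate.

The first theorem is a linear representation.

**Theorem 2.1.** *Under (A$_1$)–(A$_3$) there is a random nonnegative definite $p\times p$ matrix $\Lambda$ such that*
$$\hat\Theta-\Theta_0=\Lambda\sum_{i=1}^nU_ix_i'+O_P(\epsilon_n)\frac{\hat v}{\sqrt n},\qquad n^2\Lambda B\Lambda=\hat V+O_P(s^{-1/2})\,\hat v^2. \tag{2.1}$$
*In particular, $P(\hat v=0,\ \hat\Theta\ne\Theta_0)\to0$. If $F$ gives no mass to the points where $\rho$ is not differentiable, then $P(\hat v>0)\to1$.*

Put $\bar V=\hat V/\hat v^2$ and $\bar\Delta=\sqrt n(\hat\Theta-\Theta_0)/\hat v$, both taken to be zero when $\hat v=0$.

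**Theorem 2.2.** *Under (A$_1$)–(A$_3$), for every bounded continuous $g$,*
$$Eg(\bar V,\bar\Delta)-Eg(\bar V,\bar V^{1/2}\mathcal N)\to0, \tag{2.2}$$
*where $\mathcal N$ is $p\times m$.*

The next theorem bounds the rate. Define the nondecreasing function $\phi(t)=\min_{|c|=t}M(c)/t$, with $\phi(0)=0$.

**Theorem 2.3.** *Under (A$_1$)–(A$_3$),*
$$\phi(\|\hat\Gamma\|_{op})=O_P\big(\sqrt{s/n}\big),\qquad \|\hat\Theta-\Theta_0\|=O_P(s^{-1/2})\,\|\hat\Gamma\| .$$
*Hence, for fixed $\rho$ and $F$, $\hat\Theta-\Theta_0=O_P(s^{-1/2})$, even if $M$ has many minimizers.*

In regular problems the artificial regressors cost nothing to first order.

**Theorem 2.4.** *Let $\rho$ and $F$ be fixed, and assume (A$_1$)–(A$_3$) and (1.2). Then $n\Lambda\to A^{-1}$ and $\hat V\to A^{-1}BA^{-1}$ in probability, and*
$$\sqrt n(\hat\Theta-\Theta_0)=A^{-1}n^{-1/2}\sum U_ix_i'+o_P(1).$$
*If the conditions of BRW also hold, $\hat\Theta$ differs from the ordinary M-estimate by $o_P(n^{-1/2})$.*

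Finally, a constant multiple of $\log n$ artificial regressors is too few.

**Theorem 2.5.** *Let $p=1$ and $\rho(y)=|y|$, and let $F$ be uniform on $[-2,-1]\cup[1,2]$. Take any designs with $a_n\le a<\infty$, and let $1\le s\le K_1\log n$. Then there is $c_0>0$ such that, for every $K$,*
$$\liminf_n P\big(\sqrt n\,\|\hat\Theta-\Theta_0\|>K\hat v\big)\ge c_0 .$$

So for least absolute deviations with bounded regressors and $1\le s\le n^{1/6}$, the studentized slopes are asymptotically standard normal for every continuous $F$ if and only if $s/\log n\to\infty$.

**Note 1.** We make no claim of normality for the intercept, which absorbs the bias caused by the added noise. For $p>1$ the error in (2.1) is measured against the largest scale $\hat v$. In a direction where $\hat V$ is of smaller order than its trace, the theorems say only that the estimation error is $o_P(\hat v/\sqrt n)$.

**Note 2.** We do not know whether the upper limit on $s$ is needed. The sequence $\epsilon_n$ tends to zero slowly, and we make no claim about moderate samples.

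## 3. Proofs of the Main Theorems

Put $\ell=\log n$, $T=4\sqrt\ell$ and $\eta=(s\ell^3/n)^{1/4}$. Condition (A$_3$) says that $a_nT/\sqrt s\to0$ and $\eta s\to0$. Throughout, $n$ is large. The letters $C$ and $c$ in inequalities denote positive constants depending only on $p,m,L,b$ and on the number $K$ in (3.4).

Write $\theta=(\alpha,\Delta,\Gamma)=(\mu-\mu_0,\Theta-\Theta_0,\Gamma)$ and $f_i(\theta)=\alpha+\Delta x_i+\Gamma z_i$. We use the norm
$$r(\theta)=|\alpha|/T+\sqrt s\,\|\Delta\|+\|\Gamma\|.$$
The functions $D_i(y)=\rho(E_i-y)-\rho(E_i)+U_i'y$ are convex, nonnegative and $2L$-Lipschitz. They vanish at $0$ and have expectation $M(y)$. Up to a constant, (1.3) equals
$$\Phi(\theta)=\mathcal D(\theta)-\mathcal S(\theta), \tag{3.1}$$
where
$$\mathcal D(\theta)=\sum D_i(f_i(\theta)),\qquad \mathcal S(\theta)=\alpha'S_0+\langle\Delta,S_x\rangle+\langle\Gamma,S_z\rangle,$$
$$S_0=\sum U_i,\qquad S_x=\sum U_ix_i',\qquad S_z=\sum U_iz_i'.$$
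Let $x$ be uniform on the design points and let $z\sim N(0,I_s)$ be independent of $x$. Then
$$\mathcal M(\theta)=E\mathcal D(\theta)=nEM(\alpha+\Delta x+\Gamma z).$$
This depends on $\Gamma$ only through $\Gamma\Gamma'$. By Jensen's inequality,
$$\mathcal M(\alpha,\Delta,\Gamma)\ge\mathcal M(\alpha,0,\Gamma)\ge nM(\alpha).$$

We need two lemmas. The first holds at all scales at once, which matters because the scale of the estimate is unknown.

**Lemma 1.** *Assume (A$_1$), (A$_2$), $s\ge1$, $a_n\le T\sqrt s$ and $\eta\to0$. With probability tending to one,*
$$|\mathcal D(\theta)-\mathcal M(\theta)|\le C\eta\{\mathcal M(\theta)+r(\theta)\sqrt{ns}\}\quad\text{for all }\theta. \tag{3.2}$$

*Proof.* Write $\theta=t\theta_1$ with $r(\theta_1)=1$, and put $X_i=D_i(tf_i(\theta_1))/t$. By convexity $X_i$ is nondecreasing in $t$. Extend it to $t=0$ and $t=\infty$ by taking limits.

The $X_i$ are independent, and $0\le X_i\le2L(2T+|\Gamma_1z_i|)$. By Gaussian concentration, $|\Gamma_1z_i|\le1+T$ outside an event of probability $e^{-T^2/2}=n^{-8}$, and then $X_i\le8LT$. Use $e^y\le1+y+y^2e^{|y|}$, and the Cauchy–Schwarz inequality on the exceptional event. For $|\lambda|\le1/(8LT)$ this gives
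$$\log Ee^{\lambda(X_i-EX_i)}\le\lambda^2EX_i^2e^{|\lambda|X_i}\le\lambda^2(8eLT\,EX_i+C/n).$$
Take $\lambda=\pm\eta/(8LT)$ and note that $\eta^2\sqrt{ns}/T=s\ell/4$. By Markov's inequality, for any $C_1$,
$$\Big|\sum(X_i-EX_i)\Big|\le e\eta\sum EX_i+C+C_1\eta\sqrt{ns}$$
except with probability $2\exp\{-C_1s\ell/(32L)\}$.

The unit sphere of $r$ has an $n^{-3}$-net with at most $e^{Cs\ell}$ points. For each net point, $\sum EX_i$ is a continuous nondecreasing function of $t\in[0,\infty]$ with values in $[0,CnT]$. Choose at most $CnT$ values of $t$, including $0$ and $\infty$, between which it increases by at most one. If $C_1$ is large, then with probability tending to one the last display holds at all these pairs $(\theta_1,t)$.

Monotonicity extends it to every $t$, with an additional error $O(1)$. Replacing $\theta_1$ by the nearest net point changes $\sum X_i$ by at most $2Ln^{-3}\sum(2T+|z_i|)$. This bound tends to zero in mean, so it also controls the change in $\sum EX_i$. Since $\eta\sqrt{ns}\ge1$, multiplying by $t$ gives (3.2). ∎

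If $x$ were Gaussian, $\mathcal M$ would be invariant under rotations that mix $x$ with $z$. The second lemma is a substitute that holds for any design: a rotation combined with a damping of $x$ does not increase $\mathcal M$, up to a negligible error. It comes from a stationary process in which $x$ jumps and $z$ drifts, as in the zig-zag sampler of Bierkens, Fearnhead and Roberts (2019).

**Lemma 2.** *Let $\kappa=1/(2a_nT)$. For an $s\times m$ matrix $J$ with $\|J\|\le\kappa$, put*
$$G=\begin{pmatrix}I_m&-J'\\J&0\end{pmatrix}.$$
*Then, for all $\alpha$, all $\Xi=(\Delta,\Gamma)$ and $0\le t\le1$,*
$$\mathcal M(\alpha,\Xi e^{-tG})\le\mathcal M(\alpha,\Xi)+Cn^{-3}\|\Xi\|. \tag{3.3}$$

*Proof.* We use only that $M$ is convex and $2L$-Lipschitz, so after mollification we may assume it is smooth. Let $w=(x',z')'$ and $N(x,z)=M(\alpha+\Delta x+\Gamma z)$. Convexity in $x$ gives
$$\langle\nabla_xN(x,z),\,x-J'z\rangle\ge N(x,z)-N(J'z,z).$$
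Let $\tilde x$ be an independent copy of $x$. Given $z$, the weight $1+z'J\tilde x$ has mean one, and
$$E[(1+z'J\tilde x)\,\tilde x\mid z]=J'z.$$
When $a_n|J'z|\le1$ the weight is nonnegative, so Jensen's inequality yields
$$N(J'z,z)\le E[(1+z'J\tilde x)N(\tilde x,z)\mid z].$$
For any $z$, the two sides differ by at most $C\|\Delta\|(1+|J'z|)$, as one sees by subtracting $N(0,z)$ from both. Also $P(a_n|J'z|>1)\le n^{-8}$ by Gaussian concentration. Taking expectations and integrating by parts in $z$,
$$\begin{aligned}E\langle\nabla_xN,x-J'z\rangle&\ge-E[z'Jx\,N(x,z)]-Cn^{-4}\|\Delta\|\\&=-E\langle\nabla_zN,Jx\rangle-Cn^{-4}\|\Delta\|.\end{aligned}$$
That is, $E\langle\nabla N(w),Gw\rangle\ge-Cn^{-4}\|\Xi\|$.

Apply this with $\Xi_t=\Xi e^{-tG}$ in place of $\Xi$. Since $G+G'\ge0$, we have $\|e^{-tG}\|_{op}\le1$. Hence
$$\frac d{dt}EM(\alpha+\Xi_tw)=-E\langle\nabla M(\alpha+\Xi_tw),\Xi_tGw\rangle\le Cn^{-4}\|\Xi\|.$$
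Integration proves (3.3). ∎

### 3.1. Proof of Theorem 2.1

Let $\Omega_K$ be the event on which (3.2) holds and
$$|S_0|+\|S_x\|\le K\sqrt n,\qquad\|S_zS_z'-nsB\|\le Kn\sqrt s. \tag{3.4}$$
Given the $U_i$, the matrix $S_zS_z'$ is Wishart with $s$ degrees of freedom and scale $\sum U_iU_i'$. Chebyshev's inequality therefore shows that $\liminf_nP(\Omega_K)\to1$ as $K\to\infty$.

We work on $\Omega_K$. There $R=(S_zS_z')^{1/2}$ satisfies $\|R-\sqrt{ns}B^{1/2}\|\le C\sqrt n$, so the singular values of $S_z$ are of exact order $\sqrt{ns}$. Consequently $|\mathcal S(\theta)|\le Cr(\theta)\sqrt{ns}$ for all $\theta$.

From now on $\hat\theta=(\alpha,\Delta,\Gamma)$ denotes the minimizer and $r=r(\hat\theta)$. Since $\Phi(\hat\theta)\le\Phi(0)=0$, Lemma 1 gives
$$\mathcal M(\hat\theta)\le Cr\sqrt{ns}. \tag{3.5}$$
Lemma 1 and $\Phi(\hat\theta)\le\Phi(\theta)$ then give the following comparison. If $r(\theta)\le2r$ and $\mathcal M(\theta)\le\mathcal M(\hat\theta)+\eta r\sqrt{ns}$, then
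$$\mathcal S(\theta)\le\mathcal S(\hat\theta)+C\eta r\sqrt{ns}. \tag{3.6}$$
We apply this to three competitors.

*Step 1: the intercept.* If $\alpha\ne0$, let $u=S_z'\alpha/|S_z'\alpha|$ and
$$\theta=\big(\alpha/2,\ 0,\ \alpha u'/(2T)\big).$$
The fitted value is $\{1/2+u'z/(2T)\}\alpha$. It lies on the segment from $0$ to $\alpha$ unless $|u'z|>T$, and $M\le M(\alpha)$ on that segment. Therefore
$$\mathcal M(\theta)\le nM(\alpha)+Cn^{-3}|\alpha|\le\mathcal M(\hat\theta)+\eta r\sqrt{ns}.$$
Also $r(\theta)\le r$ and $\mathcal S(\theta)=\alpha'S_0/2+|S_z'\alpha|/(2T)$. By (3.6),
$$\frac{|\alpha|}{T}\le C\Big(\frac{|\alpha|+\|\Delta\|}{\sqrt s}+\|\Gamma\|+\eta r\Big).$$
Since $T/\sqrt s\to0$ and $\eta\to0$,
$$r\le C(\sqrt s\,\|\Delta\|+\|\Gamma\|). \tag{3.7}$$
This is trivially true if $\alpha=0$.

*Step 2: mixing real and artificial regressors.* Let $\Xi=(\Delta,\Gamma)$ and $S=(S_x,S_z)$, and take $J$ and $G$ as in Lemma 2. Then
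$$\Xi G=(\Delta+\Gamma J,\,-\Delta J'),\qquad SG'=(S_x-S_zJ,\ S_xJ').$$
Since $\kappa\sqrt s\ge1$, we have $\|\Xi G\|\le C\kappa r$ and $\|SG'\|\le C\kappa\sqrt{ns}$. The function $h(t)=\langle\Xi e^{-tG},S\rangle$ therefore satisfies, for $t\ge0$,
$$|h''(t)|=|\langle\Xi Ge^{-tG},SG'\rangle|\le C\kappa^2r\sqrt{ns}.$$
Its derivative at zero is
$$h'(0)=-\langle\Xi G,S\rangle=\langle J,\,S_z'\Delta-\Gamma'S_x\rangle-\langle\Delta,S_x\rangle .$$

Take $t=\sqrt\eta/\kappa\le\sqrt{\eta s}\le1$ and $\theta=(\alpha,\Xi e^{-tG})$. Then $\|\Xi e^{-tG}-\Xi\|\le C\sqrt\eta\,r$, so $r(\theta)\le2r$. By Lemma 2 and (3.6), $h(t)-h(0)\le C\eta r\sqrt{ns}$. Taylor's formula gives
$$h'(0)\le C\kappa\sqrt\eta\,r\sqrt{ns}.$$
This holds simultaneously for all $\|J\|\le\kappa$. Maximize over $J$ and use $|\langle\Delta,S_x\rangle|\le Cr\sqrt{n/s}$ to obtain
$$\|S_z'\Delta-\Gamma'S_x\|\le Cr\sqrt n\Big(\frac1{\kappa\sqrt s}+\sqrt{\eta s}\Big)\le C\epsilon_nr\sqrt n. \tag{3.8}$$
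It follows that $\sqrt s\|\Delta\|\le C\|\Gamma\|+C\epsilon_nr$. With (3.7),
$$r\le C\|\Gamma\|. \tag{3.9}$$

*Step 3: rotating the artificial regressors.* Take polar decompositions $S_z=RW$ and $R\Gamma=PW_1$, where $P\ge0$ and $WW'=W_1W_1'=I_p$. Put
$$\Lambda=R^{-1}PR^{-1},\qquad\Gamma^*=\Lambda S_z=R^{-1}PW.$$
(Set $\Lambda=0$ if $R$ is singular, which does not happen on $\Omega_K$.) Then
$$\Lambda R^2\Lambda=\Gamma^*\Gamma^{*\prime}=\Gamma\Gamma'. \tag{3.10}$$
So $(\alpha,\Delta,\Gamma^*)$ has the same values of $r(\cdot)$ and $\mathcal M$ as $\hat\theta$. By (3.6),
$$\tfrac12\|P^{1/2}(W_1-W)\|^2=\langle\Gamma^*,S_z\rangle-\langle\Gamma,S_z\rangle\le C\eta r\sqrt{ns}. \tag{3.11}$$
Since $\|P\|\le Cr\sqrt{ns}$ and $\|R^{-1}\|\le C/\sqrt{ns}$, we get
$$\|\Gamma-\Lambda S_z\|\le C\sqrt\eta\,r. \tag{3.12}$$

*Conclusion.* Substituting (3.12) in (3.8) gives $\|S_z'(\Delta-\Lambda S_x)\|\le C\epsilon_nr\sqrt n$. By (3.9),
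$$\|\Delta-\Lambda S_x\|\le C\epsilon_n\|\Gamma\|/\sqrt s=C\epsilon_n\hat v/\sqrt n.$$
By (3.9) and (3.10), $\|\Lambda\|$ is of exact order $r/\sqrt{ns}$, and also of exact order $\hat v/n$. The second part of (2.1) now follows from (3.4) and (3.10).

If $\hat v=0$, then (3.9) forces $\hat\theta=0$. If $\rho$ is differentiable at every $E_i$, the gradient of $\Phi$ at $0$ is $-(S_0,S_x,S_z)\ne0$, so $\hat\theta\neq0$. This proves the last two assertions. ∎

### 3.2. Proof of Theorem 2.2

Let $\xi=n^{-1/2}B^{-1/2}S_x$ and $\nu=\Lambda/\|\Lambda\|$, with $\nu=0$ if $\Lambda=0$. The proof of Theorem 2.1 shows that, with $0/0=0$,
$$\bar\Delta=\frac{\nu B^{1/2}}{\|\nu B^{1/2}\|}\,\xi+o_P(1),\qquad\bar V=\frac{\nu B\nu}{\|\nu B^{1/2}\|^2}+o_P(1). \tag{3.13}$$
The matrix $\nu$ need not converge to a constant, so we must show that it is asymptotically independent of $\xi$.

Suppose (2.2) fails, and condition on the unordered sample $\{(E_i,U_i)\}$. We can choose a subsequence, and values of this sample along it, such that:

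- the conditional version of (2.2) fails by a fixed amount;
- $|S_0|+\|\sum U_iU_i'-nB\|=O(\sqrt n)$;
- the conditional probability of (3.2) tends to one.

All probabilities below are conditional on these values. It remains true that $\liminf_nP(\Omega_K)\to1$ as $K\to\infty$, so (3.13) still holds. Put
$$\zeta=\Big(R^2-s\sum U_iU_i'\Big)\Big/(n\sqrt s).$$
Along a further subsequence, $B$ converges and $(\zeta,\nu,\xi)$ converges in law to some $(\zeta_\infty,\nu_\infty,\xi_\infty)$.

By the combinatorial central limit theorem of Hoeffding (1951), $\xi_\infty$ is standard normal. The Wishart law of $R^2$ does not depend on the order of the sample, so $\zeta_\infty$ is independent of $\xi_\infty$. It is a nondegenerate Gaussian element of the space of symmetric matrices. It is therefore enough to show that $\nu_\infty$ is almost surely a function of $\zeta_\infty$. Then (3.13) gives the conditional version of (2.2), a contradiction.

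Consider two outcomes in $\Omega_K$, and mark the second with a tilde. They have the same $S_0$. In the second problem, try the point $(\alpha,0,\Lambda R\tilde W)$. By (3.10) and Jensen's inequality, its value of $\mathcal M$ is at most $\mathcal M(\hat\theta)$. By the equality in (3.11), $\langle\Gamma,S_z\rangle\le\operatorname{tr}\Lambda R^2$. Hence
$$\begin{aligned}\langle\Lambda R\tilde W,\tilde S_z\rangle-\langle\Gamma,S_z\rangle&\ge\operatorname{tr}\Lambda R(\tilde R-R)\\&=\tfrac12\operatorname{tr}\Lambda(\tilde R^2-R^2)-\tfrac12\operatorname{tr}\Lambda(\tilde R-R)^2 .\end{aligned}$$
Since $\|\tilde R-R\|\le C\sqrt n$, the last term is at most $Cr\sqrt{n/s}$ in size. So are $\langle\Delta,S_x\rangle$ and the errors from Lemma 1, because $\eta s\le1$. Therefore
$$\min\tilde\Phi\le\min\Phi-\tfrac12n\sqrt s\,\|\Lambda\|\,\langle\nu,\tilde\zeta-\zeta\rangle+Cr\sqrt{n/s}.$$
As $\|\Lambda\|\ge cr/\sqrt{ns}$, the inequality $\langle\nu,\tilde\zeta-\zeta\rangle>C/\sqrt s$ implies $\min\tilde\Phi<\min\Phi\le0$. It then excludes $\tilde\nu=0$, which would give $\min\tilde\Phi=0$. By symmetry it also excludes $\langle\tilde\nu,\zeta-\tilde\zeta\rangle>C/\sqrt s$.

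Let $\Sigma$ be the support of the law of $(\zeta_\infty,\nu_\infty)$. If $K$ is large, then for large $n$ given neighbourhoods of two points of $\Sigma$ are both reached by outcomes in $\Omega_K$. Hence, for $(y,u)$ and $(\tilde y,\tilde u)$ in $\Sigma$,
$$\langle u,\tilde y-y\rangle>0\quad\Longrightarrow\quad\tilde u\ne0\ \text{ and }\ \langle\tilde u,y-\tilde y\rangle\le0. \tag{3.14}$$

We finish with an argument of the kind used for the differentiability of quasiconvex functions (Crouzeix (1981)). For a symmetric matrix $e$ with rational entries, let $\mathcal A_e$ be the set of $y$ for which $\Sigma$ contains points $(y,u_1)$ and $(y,u_2)$ such that $\langle u_1,e\rangle>0$, and either $u_2=0$ or $\langle u_2,e\rangle<0$.

By (3.14), $\mathcal A_e$ cannot contain both $y$ and $y+te$ with $t>0$. It is $\sigma$-compact, so it is Lebesgue null by Fubini's theorem. If two distinct values $u_1\neq0$ and $u_2$ lie over the same $y$, then $y\in\mathcal A_e$ for $e$ close to $u_1-u_2$, because each nonzero $u_j$ has norm one. So over almost every $y$ there is at most one value, as required. ∎

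### 3.3. Proof of Theorem 2.3

Work on $\Omega_K$ and let $\tau=\|\Gamma\|_{op}$. Projecting on the leading left singular vector of $\Gamma$ shows that $|\alpha+\Gamma z|\ge\tau$ with probability at least $P(N(0,1)\ge1)$. Also $M(y)\ge\tau\phi(\tau)$ whenever $|y|\ge\tau$. By Jensen's inequality, (3.5) and (3.9),
$$cn\tau\phi(\tau)\le\mathcal M(\alpha,0,\Gamma)\le\mathcal M(\hat\theta)\le C\tau\sqrt{ns}.$$
This is the first bound, and the second follows from (3.9). For fixed $\rho$ and $F$, $\phi$ is positive for large arguments because $M\to\infty$. Hence $\tau=O_P(1)$. ∎

### 3.4. Proof of Theorem 2.4

Here constants may also depend on $\rho$ and $F$. By (1.2), $\phi(t)\ge ct$ for small $t$. Section 3.3 and (3.9) then give $r\le C\sqrt{s/n}$ on $\Omega_K$. For any $\theta$ with $r(\theta)\le C\sqrt{s/n}$ we have $|\alpha|\to0$, $n\|\Delta\|^2=O(1)$ and $a_n\|\Delta\|=O(\sqrt{s/n})$.

The ratio $|M(y)-\frac12y'Ay|/|y|^2$ is bounded and tends to zero at the origin. With Lemma 1 it follows that, uniformly over such $\theta$,
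$$\Phi(\theta)=\Big\{\frac n2\alpha'A\alpha-\alpha'S_0+o(n|\alpha|^2)\Big\}+\frac n2\langle\Gamma,A\Gamma\rangle-\langle\Gamma,S_z\rangle+o(s).$$
The term in braces is at least $-C$. Comparing $\hat\theta$ with $(0,0,A^{-1}S_z/n)$ gives
$$\|\Gamma-A^{-1}S_z/n\|=o(\sqrt{s/n}).$$
By (3.12), $\|(n\Lambda-A^{-1})S_z\|=o(\sqrt{ns})$, so $n\Lambda\to A^{-1}$. Theorem 2.1 now gives the limit of $\hat V$ and the expansion. Under the conditions of BRW, the ordinary M-estimate has the same expansion, by their equation (3.5.1). ∎

### 3.5. Proof of Theorem 2.5

Here $U_i=\operatorname{sign}E_i$, $D_i(y)=0$ for $|y|\le1$, and $M(y)\ge(|y|-3/2)_+$. Lemma 1 applies. Fix $K_2>a(3+8\sqrt{K_1})$, and consider the event on which (3.2) holds and
$$|S_0|\le\sqrt n,\qquad \|S_z\|\le2\sqrt{ns},\qquad K_2\sqrt n\le\|S_x\|\le2K_2\sqrt n .$$
The vector $S_z/\sqrt n$ is standard normal and independent of the $U_i$, and $(S_0,S_x)/\sqrt n$ is asymptotically standard normal. So for large $n$ this event has probability at least some $c_0>0$.

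At the point $(0,S_x/(a\|S_x\|),0)$ all fitted values lie in $[-1,1]$. Hence, on this event,
$$\min\Phi\le-K_2\sqrt n/a. \tag{3.15}$$

Suppose that the minimizer satisfies $\|\Delta\|\le K\tau/\sqrt s$, where $\tau=\|\Gamma\|$. Put $y=|\alpha|+\tau\sqrt\ell/2$. From $\Phi(\hat\theta)\le0$ and (3.2) we get $\mathcal M(\hat\theta)\le C'y\sqrt{n\ell}$, where $C'$ does not depend on $n$. On the other hand,
$$P(|\alpha+\Gamma z|\ge y)\ge P\big(N(0,1)\ge\sqrt\ell/2\big)\ge n^{-1/4},$$
so $\mathcal M(\hat\theta)\ge n^{3/4}(y-3/2)$. Thus $y\le2$ for large $n$, which gives $|\alpha|\le2$ and $\tau\le4/\sqrt\ell$. But then
$$\Phi(\hat\theta)\ge-\mathcal S(\hat\theta)\ge-\sqrt n\,\big(2+8KK_2/\sqrt\ell+8\sqrt{K_1}\big),$$
which contradicts (3.15) for large $n$. So $\sqrt n\|\Delta\|>K\hat v$ on the whole event. ∎

## 4. Tests of Hypotheses

Consider the hypothesis $\Theta_0H=\Psi$. Without loss of generality, the $m\times q$ matrix $H$ satisfies $H'H=I_q$. Put $Q=\sqrt n(\hat\Theta H-\Psi)$.

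The Wald statistic (2.15) of BRW involves the nuisance matrices $A$ and $B$. In our setting $A$ need not exist, and the following two tests use neither matrix.

The first is of the trace type of Dempster (1958). Let $k(V)$ be the upper $\alpha_0$ point of $\|V^{1/2}\mathcal N\|^2$, with $\mathcal N$ of size $p\times q$. Reject when $\|Q\|^2>k(\hat V)$.

The second uses
$$\mathcal W=\operatorname{tr}\,Q'(\hat V+\epsilon_n\hat v^2I_p)^{-1}Q .$$
When $\hat v=0$, set $\mathcal W=0$ if $Q=0$ and $\mathcal W=\infty$ otherwise.

**Theorem 4.1.** *Assume (A$_1$)–(A$_3$) and the null hypothesis.*

*(i) $P\{\|Q\|^2>k(\hat V)\}-\alpha_0P(\hat v>0)\to0$.*

*(ii) $\limsup P(\mathcal W>t)\le P(\chi^2_{pq}>t)$ for every $t>0$.*

*(iii) Under the conditions of Theorem 2.4, $\mathcal W\to\chi^2_{pq}$ in law. Moreover, $\mathcal W$ differs by $o_P(1)$ from the Wald statistic computed from $\hat\Theta$ with $A$ and $B$ known. This last statement also holds under alternatives at distance $O(n^{-1/2})$.*

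*Proof.* By Theorem 2.1, the probability that $\hat v=0$ and a test rejects tends to zero.

For (i), on $\hat v>0$ the rejection region is $\|\bar\Delta H\|^2>k(\bar V)$. When $\operatorname{tr}V=1$, the law of $\|V^{1/2}\mathcal N\|^2$ is continuous and $k(V)$ is continuous in $V$. Apply Theorem 2.2 along subsequences on which $\bar V$ converges in law.

For (ii), put $Z=\sqrt{n/s}\,\Lambda R$. Then $ZZ'=\hat V$ by (3.10), and (2.1) and (3.4) give
$$Q=Z\xi H+O_P(\epsilon_n)\hat v .$$
The matrix $(\hat V+\epsilon_n\hat v^2I)^{-1/2}Z$ is a contraction. Hence $\mathcal W^{1/2}\le\|\xi H\|+O_P(\epsilon_n^{1/2})$, and $\xi$ is asymptotically standard normal by Lindeberg's theorem.

Part (iii) follows from Theorem 2.4. The joint law of $\hat\Theta-\Theta_0$ and $\hat V$ does not depend on $\Theta_0$ apart from the choice of minimizer, and our results hold for every choice. ∎

For $p=1$, the first test compares
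$$\frac{\|\hat\Theta H-\Psi\|^2/q}{\|\hat\Gamma\|^2/s}$$
with $\chi^2_q/q$. This is the counterpart, in terms of coefficients, of the $F$ ratio in Theorem 4.1 of BRW. One difference is essential: here the artificial regressors stay in the fit that produces the numerator.

## 5. Some Examples: Univariate Case

Condition (A$_3$) is assumed in this section and the next.

### 5.1. Regression quantiles

Let $\rho(y)=y(\gamma-1\{y<0\})$ with $0<\gamma<1$, and centre $F$ at a $\gamma$-quantile. Take $U_i=\gamma$ when $E_i>0$ and $U_i=\gamma-1$ when $E_i<0$. When $E_i=0$, randomize between these values so that $EU_i=0$. Then $B=\gamma(1-\gamma)$ for every $F$.

For a unit vector $h$, Theorems 2.1 and 2.2 give
$$\sup_{F\text{ continuous}}\ \sup_t\Big|P\Big(\frac{\sqrt s\,(\hat\Theta-\Theta_0)h}{\|\hat\Gamma\|}\le t\Big)-P\big(N(0,1)\le t\big)\Big|\to0 .$$
The supremum includes singular distributions and distributions with a gap at the quantile.

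Atoms can produce $\hat\Gamma=0$, and then $\hat\Theta=\Theta_0$ outside an event of vanishing probability. So the interval $\hat\Theta h\pm1.96\,\|\hat\Gamma\|/\sqrt s$ has asymptotic coverage at least $0.95$, uniformly over all distributions.

### 5.2. Infinite or vanishing density

Let $\rho(y)=|y|$, and suppose $F(t)-\frac12\sim\lambda\,\operatorname{sign}(t)|t|^\delta$ as $t\to0$, with $\lambda,\delta>0$. The ordinary estimate has rate $n^{-1/(2\delta)}$, and for $\delta\ne1$ its limit is in general not normal (Knight (1998)). Here $\phi(t)$ is of order $t^\delta$ near zero, so Theorem 2.3 gives
$$\hat\Theta-\Theta_0=O_P\big(n^{-1/(2\delta)}s^{(1-\delta)/(2\delta)}\big).$$
For $\delta<1$, bounded regressors and $s=\lceil\log^2n\rceil$, the fast rate survives up to a logarithmic factor. For $\delta>1$ the rate improves.

### 5.3. A gap at the median

Take the distribution of Theorem 2.5 and a balanced two-sample design. Each sample median keeps jumping across the gap, so the ordinary slope estimate is inconsistent. The estimate from (1.3) is consistent, and it is asymptotically normal after studentization.

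### 5.4. Huber's function

Here $\rho$ is differentiable, and its derivative vanishes only at zero. So (A$_2$) holds for each fixed nondegenerate $F$, and $P(\hat v>0)\to1$. The errors need not put any mass in the quadratic zone of $\rho$.

## 6. Some Examples: Multivariate Case

### 6.1. Least distances

Let $\rho(y)=|y|$ on $R^p$, so that $U_i=E_i/|E_i|$ when $E_i\ne0$. If $u'U_i=0$ almost surely, then $u'E_i=0$ almost surely. Hence (A$_2$) holds for each fixed $F$ that is not concentrated on a hyperplane. The formula for $A$ in Section 6.1 of BRW requires $E|E_1|^{-1}<\infty$. No such condition is needed here.

### 6.2. Component medians

Let $\rho(y)=\sum_j|y_j|$, and suppose the marginals of $F$ are continuous. The problem separates by rows, so Theorem 2.1 with $p=1$ applies to each row, using the same $z_i$:
$$\frac{\sqrt s\,(\hat\Theta-\Theta_0)_{j\cdot}}{\|\hat\Gamma_{j\cdot}\|}=n^{-1/2}\sum_i\operatorname{sign}(E_{ij})\,x_i'+o_P(1).$$
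For fixed $F$, the studentized rows are therefore jointly asymptotically normal, with the correlation matrix of the signs. This holds even when each row converges at a different unknown rate.
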